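# ON INCONSISTENT *M*-ESTIMATORS WHEN THE ERROR HAS AN ODD NUMBER OF TERMS

Claude

*Autonomous unpublished manuscript*

Suppose each error is a sum of $m$ independent, identically distributed, symmetric terms. If $m$ is odd, every smooth redescending $M$-estimator is inconsistent for some such errors and some tuning constant of at least $c/\sqrt m$ MADs, with $c>0$ depending only on $M$. This order is best possible. For the Cauchy criterion, the cutoff is $0$ when $m$ is even and $\{\log(2\pi^3m)+o(1)\}/(2\pi z\sqrt m)$ when $m$ is odd, where $z$ is the upper normal quartile.

## 1. Introduction

Freedman and Diaconis (1982) showed that a nonconvex $M$-estimator can miss the center of a symmetric density, although convexity of the criterion or unimodality of the density essentially prevents this. They conjectured that for the Cauchy and biweight criteria a large enough tuning constant also prevents it, and Mizera (1994) proved their conjecture. The counterexamples put their mass near three or four points. One might expect the trouble to disappear when the error is a sum of many small independent terms, or when the data are averaged before the estimator is applied. This paper determines how far that is so. The answer depends on the parity of the number of terms.

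Let $Y_i=\theta+X_i$, where the $X_i$ are independent with a symmetric density $f$. Take the population median absolute deviation (MAD) as the unit, so $P(|X_i|\le1)=\frac12$. Given a tuning constant $k>0$, estimate $\theta$ by a global minimizer of

$$\sum_{i=1}^n M\{(Y_i-t)/k\}.\tag{1.1}$$

Call the estimator *consistent* if, almost surely, every sequence of minimizers tends to $\theta$. Assume throughout that

(1.2) $M$ is even, nondecreasing on $[0,\infty)$ and not constant; $M(0)=0$; and $\psi=M'$ is bounded and Lipschitz.

Call $M$ *redescending* if in addition

(1.3) $\psi(x)\to0$ as $x\to\infty$, and either $M$ is bounded or $\psi$ is eventually nonincreasing.

The last clause is used only in proving consistency, where it replaces moment conditions.

Let $\mathcal F_m$ be the class of densities, with MAD 1, of sums $\xi_1+\cdots+\xi_m$ of independent, identically distributed, symmetric variables. The law of the $\xi_j$ may depend on $m$. Define the *cutoff*

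$$k_m=\sup\{k:\ \text{the estimator is inconsistent for some } f\in\mathcal F_m\},$$

with $k_m=0$ if there is no such $k$. The work cited above concerns $m=1$.

Say $M$ is of *negative type* if, for some nonnegative measure $\nu$ on $(0,\infty)$,

$$M(x)=\int(1-\cos\lambda x)\,\nu(d\lambda).\tag{1.4}$$

In that case let $B\in(0,\infty]$ be the supremum of the support of $\nu$. Otherwise let $B=\infty$. Let $Z$ be standard normal, and define $z\doteq.6745$ by $P(|Z|\le z)=\frac12$.

If $M$ is redescending and of negative type, then $k_m=0$ for every even $m$; see Section 2. The main results show that odd $m$ is different.

**THEOREM 1.1.** *Let $M$ be redescending. Then $k_m>0$ for every odd $m$, and as $m\to\infty$ through odd values,*

$$\sqrt m\,k_m\to B/(\pi z).$$

*In particular, there is a $c>0$, depending on $M$, such that $k_m\ge c/\sqrt m$ for all odd $m$.*

Some redescending criteria have $B<\infty$, so the order $m^{-1/2}$ cannot be improved. The Cauchy, Geman–McClure and Welsch criteria are of negative type with $B=\infty$. For them the cutoff can be found to second order.

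**THEOREM 1.2.** *As $m\to\infty$ through odd values:*

a) *for $M(x)=\log(1+x^2)$,*
$$k_m=\frac{\log(2\pi^3m)+o(1)}{2\pi z\sqrt m};$$

b) *for $M(x)=x^2/(1+x^2)$,*
$$k_m=\frac{\log(2\pi^2m)+o(1)}{\pi z\sqrt m};$$

c) *for $M(x)=1-e^{-x^2/2}$,*
$$k_m^2=\frac{2\log(2\pi^2m)+o(1)}{\pi^2z^2m}.$$

Even a partial descent of $\psi$ can produce inconsistency, and the amount needed does not grow with $m$.

**THEOREM 1.3.** *Suppose* (1.2), *and suppose $\psi$ has a limit $\psi_\infty$ at $+\infty$. If*

$$\psi_\infty<.94\,\sup_{x>0}M(x)/x,$$

*then $k_m>0$ for every odd $m$.*

We do not know the best constant here, but it is at most 1. Indeed, the strictly convex criterion $\sqrt{1+x^2}-1$ gives a consistent estimator for all symmetric $f$, and has $\psi_\infty=\sup M(x)/x$.

The lower bounds in these three theorems hold even under the regularity conditions of Freedman and Diaconis:

(1.5) $f$ is infinitely differentiable, is positive inside a compact interval and zero outside it, and has its only global maximum at 0.

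In all the counterexamples, the estimator almost surely stays out of a fixed neighborhood of $\theta$ from some $n$ on.

For criteria which are not of negative type, the cutoff does not even tend to zero.

**PROPOSITION 1.1.** *Let $M$ be redescending and not of negative type. For some $k$ and some symmetric, infinitely divisible $f$, the estimator is inconsistent. Hence $\inf_m k_m>0$.*

**EXAMPLE 1.1.** For the biweight $M(x)=1-(1-x^2)_+^3$, there are infinitely divisible counterexamples with $k$ arbitrarily close to $3/2$. So $k_m\ge3/2$ for all $m$.

**EXAMPLE 1.2.** For $M(x)=1-(1-x^2)_+^2$, the third criterion of Freedman and Diaconis, there are infinitely divisible counterexamples with $k$ arbitrarily large. So $k_m=\infty$ for all $m$.

Here is the idea behind Theorem 1.2. By (1.4), the curvature of the population criterion at $\theta$ is a weighted integral of $\phi^m$, where $\phi$ is the characteristic function of one term. For odd $m$, this power has a negative peak wherever $\phi$ comes close to $-1$. With the MAD fixed, coin tossing puts the first such peak at the lowest possible frequency, about $\pi z\sqrt m$. The cutoff is the value of $k$ at which that peak balances the positive peak at the origin.

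The extremal role of equal steps goes back to Erdős (1945). The effect on convolution powers of values of $\phi$ near $-1$ is familiar from Arak and Zaitsev (1988). We know of no earlier bounds on $k_m$ which reflect these effects.

## 2. Positive results

The first result covers even $m$. It also covers symmetric infinitely divisible errors, and differences of two independent copies of any variable with a density.

**PROPOSITION 2.1.** *Let $M$ be redescending and of negative type. If $f$ has a nonnegative characteristic function, the estimator is consistent for every $k$.*

The argument for this is not new. Fan, Hu, Wu and Zhou (2016) and Feng and Ying (2020) use the same Fourier positivity for the Gaussian kernel. See also Buja, Logan, Reeds and Shepp (1994), who relate positive definiteness to inequalities between sums and differences of independent copies. For odd $m$ that positivity is lost, and the negative part of $\phi^m$ must be controlled uniformly over $\mathcal F_m$.

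**THEOREM 2.1.** *Let $M$ be redescending and of negative type. As $m\to\infty$ through odd values, $k_m\to0$ and $\limsup\sqrt m\,k_m\le B/(\pi z)$.*

**REMARK.** The proofs use the sample only through the weak convergence of its empirical distribution. So the population MAD can be replaced by any strongly consistent estimate of it.

For the same reason, the results apply to arbitrary symmetric densities after averaging. In the manner of Hodges and Lehmann (1963), apply (1.1) to the means of all subsets of $m$ observations, taking the MAD of one such mean as the unit. By the strong law for $U$-statistics, the empirical distribution of these means converges almost surely to a translate of a member of $\mathcal F_m$. Thus averaging in pairs makes the Cauchy estimator consistent for every symmetric density and every $k$. Averaging in groups of an odd size does this for no redescending criterion.

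## 3. Proofs

Take $\theta=0$. The letters $c,C$ denote positive constants which may change from line to line. We use Wintner's theorem, that a convolution of symmetric unimodal densities is unimodal, and the Berry–Esseen theorem for non-identical summands (Feller, 1971, Section XVI.5).

If $X$ has distribution $F$, put

$$H(t)=H_F(t)=E\{M((X-t)/k)-M(X/k)\}.$$

This is finite because $\psi$ is bounded. Until Lemma 3.5 we take $k=1$ and leave the scale of $X$ free. An example with MAD $r$ then corresponds to the tuning constant $1/r$.

**LEMMA 3.1.** *Let $F_n\to F$ weakly.*

a) *If $H_F(t_0)<0$ for some $t_0$, the minimizers of $H_{F_n}$ eventually avoid a neighborhood of 0.*

b) *If $M$ is redescending and $H_F(t)>0$ for all $t\ne0$, the minimizers tend to 0.*

**PROOF.** The function $M(x-t)-M(x)$ is bounded and continuous in $x$, and uniformly Lipschitz in $t$. So $H_{F_n}\to H_F$ uniformly on compact sets, which gives a). For b), it remains to show that $H_{F_n}(t)>0$ when $n$ and $|t|$ are large. Given $\varepsilon>0$, choose $b$ with $F_n[-b,b]\ge1-\varepsilon$ for all $n$.

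If $M$ is bounded, then $\int M\,dF<M(\infty)$ because $H_F(1)>0$. For $|t|>b$,

$$H_{F_n}(t)\ge(1-\varepsilon)M(|t|-b)-\int M\,dF_n,$$

and a small $\varepsilon$ gives the result.

If $M$ is unbounded, $\psi$ is eventually nonincreasing, so $M(x+y)\le M(x)+M(y)+C$. Hence $M(x-t)-M(x)\ge-M(t)-C$ for all $x$. For $|x|\le b$ the same difference is at least $M(t)-2b\|\psi\|_\infty$. With $\varepsilon=\frac14$, this gives $H_{F_n}(t)\ge\frac12M(t)-C$. □

**LEMMA 3.2.** *Let $X$ be a sum of $m$ independent copies of a symmetric variable $\xi$. Suppose $H(t_0)<0$ and $P(|X|<r)>\frac12$. Then the estimator is inconsistent for some $k>1/r$ and some $f\in\mathcal F_m$ which satisfies* (1.5) *and whose summands have a density.*

**PROOF.** Both hypotheses survive small weak perturbations of the law of $\xi$. Approximate that law by a smooth even density $u$, positive inside a compact interval and zero outside it. Then replace $u$ by

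$$(1-\varepsilon)u(x)+\varepsilon\delta^{-1}\zeta(x/\delta),$$

where $\zeta$ is a smooth even density with compact support and nonnegative Fourier transform. Here $\varepsilon$ is small and fixed.

The $m$-fold convolution is $\varepsilon^m\delta^{-1}\zeta^{*m}(x/\delta)$ plus an even function which is bounded, with its second derivative, uniformly in $\delta$. Fourier inversion gives $\zeta^{*m}(0)-\zeta^{*m}(y)\ge c\min(y^2,1)$. So for small $\delta$ the convolution satisfies (1.5). Its MAD is less than $r$. Rescale and use Lemma 3.1a. □

For a function $v$ with integrable derivative, put

$$L(v)=-\int\psi(x)v'(x)\,dx,\qquad v_l(x)=v(lx).$$

Then $|L(v_l)|\le\|\psi\|_\infty\|v'\|_1$. If $f$ is a symmetric density with integrable derivative, then $H(0)=H'(0)=0$ and $H''(0)=L(f)$. So $L(f)<0$ makes $H$ negative somewhere. This is the criterion of Freedman and Diaconis.

Let $\mathcal V$ be the class of functions

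$$v(x)=\int\chi(\lambda)\cos\lambda x\,d\lambda,$$

where $\chi\ge0$ is smooth with compact support in $(0,\infty)$.

Call a sequence of symmetric integer-valued variables $N_r$ *flat with sign* $\tau$ if the following three conditions hold:

- Their values are all even ($\tau=1$) or all odd ($\tau=-1$).
- Within that parity class, $w_r(j)=P(N_r=j)/\max_iP(N_r=i)$ is nonincreasing in $|j|$.
- For each $j$ in that class, $w_r(j)\to1$ as $r\to\infty$.

**LEMMA 3.3.** *Suppose $\psi$ has a limit $\psi_\infty$ at $+\infty$. Let $N_r$ be flat with sign $\tau$ and independent of $Z$. Let $v\in\mathcal V$, $s>0$ and $q=e^{-\pi^2s^2/2}$. Suppose*

$$\Delta(v)=\psi_\infty v(0)+\sum_{l\ge1}\tau^lq^{l^2}L(v_l)<0.\tag{3.1}$$

*Then for every large $r$ there is a $\lambda$ in the support of $\chi$ such that $X=(\pi/\lambda)(N_r+sZ)$ has $H''(0)<0$.*

**PROOF.** Let $n_s$ be the density of $sZ$, and let $f_r(y)=2\sum_jw_r(j)n_s(y-j)$. The density of $X$ is a positive multiple of $f_r(\lambda x/\pi)$. So it is enough to show that

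$$\int\chi(\lambda)\,L\{f_r(\lambda\,\cdot/\pi)\}\,d\lambda\to2\Delta(v).\tag{3.2}$$

Let $\sigma(y)=\operatorname{sgn}y-y$ on $[-1,1]$, and $\sigma=0$ elsewhere. Its distributional derivative is $2\delta_0-1_{[-1,1]}$. Hence $f_r=b_r+G_r'$, where

$$b_r=n_s*\sum_jw_r(j)1_{[j-1,j+1]},\qquad G_r=n_s*\sum_jw_r(j)\sigma(\cdot-j).$$

The function $b_r$ is even, unimodal and at most 1. It vanishes at infinity and tends to 1 pointwise. So on $(0,\infty)$ the measure $-b_r'(y)\,dy$ has mass tending to 1, and this mass escapes to infinity. Therefore

$$L\{b_r(\lambda\,\cdot/\pi)\}=-2\int_0^\infty\psi(\pi y/\lambda)\,b_r'(y)\,dy\to2\psi_\infty$$

boundedly. This contributes $2\psi_\infty v(0)$ to (3.2).

The contribution of $G_r'$ is $-\int\psi D_r$, where

$$D_r(x)=\pi^{-1}\int\lambda\chi(\lambda)\,G_r''(\lambda x/\pi)\,d\lambda.$$

Both $G_r$ and $G_r''$ are bounded uniformly in $r$. Two integrations by parts in $\lambda$ give $|D_r(x)|\le C\min(1,x^{-2})$. Also, $G_r$ and its derivatives converge pointwise to a function $G$ and its derivatives. By Poisson summation over the parity class,

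$$1+G'(y)=2\sum_jn_s(y-j)=1+2\sum_{l\ge1}\tau^lq^{l^2}\cos\pi ly.$$

So $D_r\to2\sum_l\tau^lq^{l^2}v_l'$ pointwise, and this series converges in $L^1$. Dominated convergence gives (3.2). □

**LEMMA 3.4.** *Let $v$ be even and Lipschitz, with compact support and Fourier transform $\hat v\ge0$. There are $v^{(r)}\in\mathcal V$ with $\|(v^{(r)}-v)'\|_1\to0$. Consequently $L(v^{(r)})\to L(v)$ and $\Delta(v^{(r)})\to\Delta(v)$.*

**PROOF.** Choose $K$ so that $\hat K$ is smooth, even, compactly supported, equal to 1 near 0, and nonincreasing on $[0,\infty)$. Put $K_b(x)=K(x/b)/b$, and let $v^{(r)}=v*(K_{1/r}-K_r)$ for $r>1$. Then $v^{(r)}\in\mathcal V$, and

$$\|(v^{(r)}-v)'\|_1\le\|v'*K_{1/r}-v'\|_1+\|v\|_1\|K'\|_1/r\to0.\qquad\square$$

**PROOF OF THEOREM 1.3.** Let $\mu(b)=M(b)/b\ge0$ and $\mu^*=\sup_{b>0}\mu(b)$. The triangle $v(x)=(1-|x|/b)_+$ has $\hat v\ge0$ and $L(v_l)=2\mu(b/l)$. With $\tau=-1$,

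$$\Delta(v)\le\psi_\infty-2q\mu(b)+2\mu^*(q^4+q^{16}+q^{36}+\cdots).$$

For $q=5/8$ we have $2(q-q^4-q^{16}-\cdots)>.943$. So $\Delta(v)<0$ when $\mu(b)$ is close to $\mu^*$. By Lemma 3.4, (3.1) holds for some member of $\mathcal V$.

Fix an odd $m$. Let $N_r$ be the sum of $m$ independent variables, each uniform on the $2r$ odd integers in $(-2r,2r)$. Its law is symmetric and log-concave on the odd integers, and its largest atom is at least $1/(2rm)$. For $m\ge3$, neighboring atoms differ by at most $(2r)^{-2}$. So $N_r$ is flat with sign $-1$; for $m=1$ this is obvious.

The variable $X$ of Lemma 3.3 is a sum of $m$ independent, identically distributed, symmetric terms, since $Z$ is. Now use Lemma 3.2. □

**PROOF OF PROPOSITION 1.1.** Suppose first that $L\ge0$ on $\mathcal V$. Take finitely many points $x_i$, and real $a_i$ with $\sum a_i=0$. Put

$$u=\sum a_i1_{[x_i,\infty)},\qquad v(x)=\int u(y)u(x+y)\,dy.$$

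Lemma 3.4 applies to $v$, and $v''=-\sum a_ia_j\delta_{x_i-x_j}$. Hence

$$\sum a_ia_jM(x_i-x_j)=-L(v)\le0.$$

By von Neumann and Schoenberg (1941), a continuous even function which vanishes at 0 and has this property is the sum of $bx^2$, with $b\ge0$, and an integral (1.4). Here $b=0$ because $\psi$ is bounded. So $M$ is of negative type, contrary to assumption.

Therefore $L(v)<0$ for some $v\in\mathcal V$. With $\tau=1$, we get $\Delta(v)=qL(v)+O(q^4)<0$ for small $q$. Let $P(N_r=2j)$ be proportional to $(1-1/r)^{|j|}$. This sequence is flat. Each $N_r$ is infinitely divisible, being twice the difference of two independent geometric variables. So the $X$ of Lemma 3.3 is symmetric and infinitely divisible, and after rescaling its density lies in every $\mathcal F_m$. Lemma 3.1a finishes the proof. □

**CONSTRUCTION FOR EXAMPLE 1.1.** Let $N$ be the difference of two independent Poisson variables with mean $1.5$, and let $p_j=P(N=j)$. Then $p_0\doteq.2430$ and $p_1\doteq.1968$. On $(-1,1)$ we have $\psi'(x)=6(1-x^2)(1-5x^2)$. So for $X=2N/3$,

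$$H''(0)=6(p_0-110p_1/81)<0.$$

Thus $H(t_0)<0$ for some $t_0$, and this persists for $X+\varepsilon Z$ when $\varepsilon$ is small. Since $p_0<\frac12<p_0+2p_1$, the MAD of $X+\varepsilon Z$ tends to $2/3$ as $\varepsilon\to0$. □

**CONSTRUCTION FOR EXAMPLE 1.2.** Use Poisson variables with mean $.4$, so that $p_0\doteq.5241$ and $p_1\doteq.1945$. On $(-1,1)$ we have $\psi'(x)=4-12x^2$. For $X=.9N$, this gives $H''(0)=4p_0-11.44p_1<0$. Since $p_0>\frac12$, the MAD of $X+\varepsilon Z$ tends to 0. □

In the next three proofs, $M$ is of negative type and $k$ is arbitrary. Put $W(d\lambda)=\lambda^2\nu(d\lambda)$. Since $M(x)\le Cx^2$, Fatou's lemma shows that $W$ is finite. Hence $\psi'(x)=\int\cos\lambda x\,W(d\lambda)$. If $X$ is symmetric with characteristic function $\Phi$, then $H$ is even, and averaging $H(t)$ with $H(-t)$ gives

$$H(t)=\int\{1-\cos(\lambda t/k)\}\,\Phi(\lambda/k)\,\nu(d\lambda).\tag{3.3}$$

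An auxiliary density will be useful. Let $g_0$ be the density proportional to

$$\int_{|x|}^\infty y^{-3}\sin^4(y/4)\,dy.$$

Its derivative is a multiple of $x\{\sin(x/4)/x\}^4$, so $\hat g_0$ vanishes outside $[-1,1]$. Let $g=g_0*g_0$. This density is smooth, symmetric and unimodal, with $0\le\hat g\le1_{[-1,1]}$ and $g''(0)<0$. In particular, $g(0)-g(x)$ is a redescending criterion of negative type with $B\le1$, as promised after Theorem 1.1.

**LEMMA 3.5.** *If $M$ is of negative type, there is a $c>0$ such that for all $k>0$ and all $t$,*

$$W(0,k]\ge c\min(k^3,1),$$

$$\int_{(0,k]}\{1-\cos(\lambda t/k)\}\,\nu(d\lambda)\ge ck^{-2}\min(k^3,1)\min(t^2,1).$$

**PROOF.** Let $U$ have density $g$. Then

$$W(0,k]\ge\int\hat g(\lambda/k)\,W(d\lambda)=E\psi'(U/k)=k^3\int\psi(x)\{-g'(kx)/k\}\,dx.$$

The last integrand is nonnegative, and tends to $-g''(0)x\psi(x)$ as $k\to0$. Fatou's lemma and the monotonicity of $W(0,k]$ give the first claim.

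By (3.3), the integral in the second claim is at least $H_U(t)$, the function $H$ for the law of $U$. For $t\ge0$,

$$H_U'(t)=k^{-1}\int_0^\infty\psi(x/k)\{g(x-t)-g(x+t)\}\,dx\ge0.$$

So it suffices to bound $H_U(t)$ for $|t|\le1$. Choose $\eta>0$ with $\hat g\ge\frac12$ on $[0,\eta]$. Then (3.3) gives $H_U(t)\ge ct^2k^{-2}W(0,\eta k]$, and the first claim applies. □

**PROOF OF PROPOSITION 2.1.** For $t\ne0$, the integrand in (3.3) is nonnegative, and is positive for all small $\lambda>0$. By Lemma 3.5, $\nu$ charges every interval $(0,\varepsilon]$. So $H(t)>0$, and Lemma 3.1b applies. □

The next lemma is the key to the upper bounds. It uses the concentration function $Q(X;\ell)=\sup_xP(x\le X\le x+\ell)$. By Esseen (1968), for independent copies of a symmetric $\xi$,

$$Q(\xi_1+\cdots+\xi_m;\ell)\le C\{mE\min(\xi^2/\ell^2,1)\}^{-1/2},\tag{3.4}$$

with $C$ absolute. Esseen's inequality has $\xi_1-\xi_2$ in place of $\xi$ on the right. The form (3.4) follows because, given $\xi_1$, the event $|\xi_1-\xi_2|\ge|\xi_1|$ has probability at least $\frac12$.

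Write $x_-=\max(-x,0)$, and put

$$\Omega=\pi z\sqrt m,\qquad\Omega_1=(1-m^{-1/5})\,\Omega.$$

**LEMMA 3.6.** *Let $m$ be odd and larger than an absolute constant. Let $X$ be a sum of $m$ independent copies of a symmetric $\xi$ with characteristic function $\phi$, and suppose $P(|X|\le1)\ge\frac12$. Let $\omega_0\le\infty$ be the first positive $\omega$ with $\phi(\omega)^m\le-m^{-2}$. With absolute constants:*

a) *$\phi^m\ge c$ on $[0,1]$.*

b) *If $\omega_0<\infty$, then $\int_I|\phi|^m\le C\omega_0/\sqrt m$ for every interval $I$ of length $\omega_0$.*

c) *$\omega_0\ge\Omega_1$.*

d) *Consider a sequence of such laws with $m\to\infty$ and $\omega_0/\Omega\to1$. Then $X$ tends to $Z/z$ in law, and for $0<\eta<\frac14$,*

$$\limsup\int_{\omega_0}^{(1+\eta)\omega_0}(\phi^m)_-\le z\sqrt{2\pi/\cos2\pi\eta}.$$

**PROOF.** *Claim a).* Since $Q(X;2)\ge\frac12$, (3.4) gives

$$E\min(\xi^2,1)\le C/m.\tag{3.5}$$

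So $1-\phi\le C/m$ on $[0,1]$.

*Claim b).* Let $X'$ be a sum of $m-1$ copies of $\xi$. Its characteristic function $\phi^{m-1}$ is at least $|\phi|^m$. If $I$ has midpoint $b$, then

$$\begin{aligned}\int_I|\phi|^m&\le2\int(1-|\omega-b|/\omega_0)_+\,\phi(\omega)^{m-1}\,d\omega\\&\le2\omega_0\,E\min\{1,4/(\omega_0X')^2\}\le C\omega_0\,Q(X';1/\omega_0).\end{aligned}$$

Also $E\min(\omega_0^2\xi^2,1)\ge\frac12\{1-\phi(\omega_0)\}\ge\frac12$. Now use (3.4).

*Claim c).* We may suppose $\omega_0\le2\Omega$. Put $\delta=m^{-1/4}$ and $a=(1-\delta)\pi/\omega_0$. By the definition of $\omega_0$,

$$E(1+\cos\omega_0\xi)=1-m^{-2/m}\le2m^{-1}\log m.$$

When $|\xi|<a$, we have $1+\cos\omega_0\xi\ge1-\cos\pi\delta\ge2\delta^2$. So $P(|\xi|<a)\le\delta^2\log m$. By (3.5), $P(|\xi|>\delta)\le C\delta^2$.

Let $V$ be the sum of the squares of those terms $\xi_j$ with $|\xi_j|\le\delta$, and let $R$ be the sum of the other terms. By Markov's inequality, outside an event of probability $O(\delta\log m)$, at least $(1-\delta)m$ terms satisfy $a\le|\xi_j|\le\delta$. In that case

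$$V\ge V_0=(1-\delta)ma^2=(1-\delta)^3\,\Omega^2/(z\omega_0)^2.$$

Note that $V_0$ is bounded away from zero.

Condition on all the $|\xi_j|$ and on the signs of the terms in $R$. The remaining signs are independent and fair. By the Berry–Esseen theorem, the conditional distribution function of $X-R$ is within $C\delta/\sqrt V$ of the normal with mean 0 and variance $V$.

Put $p(v,x)=P(|\sqrt v\,Z+x|\le1)$. This is strictly decreasing in $|x|$, and $p(v,0)$ is strictly decreasing in $v$. Hence

$$\tfrac12\le E\{p(V,R);V\ge V_0\}+O(\delta\log m)\le p(V_0,0)+O(\delta\log m).\tag{3.6}$$

It follows that $V_0^{-1/2}\ge z-O(\delta\log m)$. So $\omega_0/\Omega\ge1-O(\delta\log m)$, which gives c).

*Claim d).* Now $V_0\to z^{-2}$, so $p(V_0,0)\to\frac12$. On the event $V\ge V_0$,

$$p(V,R)\le p(V,0)\le p(V_0,0).$$

By (3.6), all three quantities tend to $\frac12$ in probability. So $V\to z^{-2}$, and then $R\to0$, in probability. The conditional normal approximation shows that $X$ tends to $Z/z$ in law.

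Next, $za\sqrt m\to1$ and $P(a\le|\xi|\le\delta)\to1$. Suppose $P\{|\xi|\ge(1+\varepsilon)a\}\ge\varepsilon$ along a subsequence, for some fixed $\varepsilon>0$. Then $V\ge(1+\varepsilon^2)ma^2$ with probability tending to one, contradicting $V\to z^{-2}$. Hence $z\sqrt m\,|\xi|\to1$ in probability.

Choose events $E_m$, with probabilities tending to one, on which this convergence is uniform. Put

$$J(\omega)=E(1+\cos\omega\xi;\,E_m).$$

Then $0\le J\le1+\phi$, so $(\phi^m)_-\le e^{-mJ}$. For $\omega$ in $[\omega_0,(1+\eta)\omega_0]$ and large $m$, the product $\omega|\xi|$ is within $2\pi\eta$ of $\pi$ on $E_m$. So on this interval,

$$mJ''\ge\gamma_m,\qquad\text{where }\gamma_m\to z^{-2}\cos2\pi\eta.$$

If $\omega_1$ minimizes $J$ on the interval, then $mJ(\omega)\ge\frac12\gamma_m(\omega-\omega_1)^2$ there. So the integral in d) is at most $\sqrt{2\pi/\gamma_m}$. □

**PROOF OF THEOREM 2.1.** Let $f\in\mathcal F_m$, with $m$ odd and large. Split (3.3) at $\lambda=k$. For $\lambda\le k$, use Lemmas 3.5 and 3.6a. For $\lambda>k$, use

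$$1-\cos(\lambda t/k)\le2(\lambda/k)^2\min(t^2,1).$$

By Lemma 3.6c, $\Phi(\lambda/k)\ge-m^{-2}$ when $\lambda\le k\Omega_1$. Therefore

$$H(t)\ge k^{-2}\min(t^2,1)\,\{c\min(k^3,1)-Cm^{-2}-2W(k\Omega_1,\infty)\},\tag{3.7}$$

where $c$ and $C$ depend only on $M$.

Fix $\varepsilon>0$. For large $m$, the expression in braces is positive for all $k\ge\varepsilon$. If $B<\infty$, it is also positive for all $k\ge B/\Omega_1$, because its last term vanishes and its first is at least $cm^{-3/2}$. Now use Lemma 3.1b. □

**PROOF OF THEOREM 1.1.** Theorem 1.3 gives $k_m>0$ for odd $m$. If $M$ is not of negative type, Proposition 1.1 gives $\sqrt m\,k_m\to\infty$. Suppose then that $M$ is of negative type. In view of Theorem 2.1, only the lower bound on the limit remains.

Fix $0<\lambda_0<B$. Choose $\chi$ supported in $(\lambda_0,\infty)$ with $\int\chi\,dW>0$. The corresponding $v\in\mathcal V$ has

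$$L(v)=\int\psi'v=\pi\int\chi\,dW>0.$$

With $\tau=-1$, fix $q$ so small that $\Delta(v)=-qL(v)+O(q^4)<0$.

Let $N_m$ be the sum of $m$ independent fair signs. As $m$ runs through the odd integers, this sequence is flat with sign $-1$. For large $m$, Lemma 3.3 gives a $\lambda>\lambda_0$ such that $X=(\pi/\lambda)(N_m+sZ)$ has $H''(0)<0$ when $k=1$. Since $s$ is fixed, the central limit theorem shows that, for each $\varepsilon>0$ and all large $m$,

$$P\{|X|<(1+\varepsilon)\Omega/\lambda_0\}>\tfrac12.$$

By Lemma 3.2, $\liminf\Omega k_m\ge\lambda_0$. Let $\lambda_0\uparrow B$. □

**PROOF OF THEOREM 1.2.** The three criteria are of negative type. In each case $W$ has a density proportional to $\lambda^\beta\exp(-\lambda^\alpha/\alpha)$, where $(\alpha,\beta)$ is $(1,1)$, $(1,2)$ and $(2,2)$ respectively. By (3.3), for $f\in\mathcal F_m$ the function $H$ is a positive multiple of

$$\tilde H(t)=\int_0^\infty\frac{1-\cos\omega t}{\omega^2}\,\phi(\omega)^m\,u_k(\omega)\,d\omega,\qquad u_k(\omega)=\omega^\beta e^{-(k\omega)^\alpha/\alpha}.\tag{3.8}$$

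Put

$$A=\int_0^\infty\omega^\beta e^{-\omega^2/(2z^2)}\,d\omega=z^{\beta+1}\sqrt{\pi/2}\;E|Z|^\beta.$$

For fixed $\rho>0$ and large $m$, define $\kappa=\kappa(m,\rho)$ by $z\sqrt{2\pi}\,u_\kappa(\Omega)=\rho A$. Equivalently,

$$\frac{(\kappa\Omega)^\alpha}{\alpha}=\log\frac{2(\pi\sqrt m)^\beta}{E|Z|^\beta}-\log\rho.\tag{3.9}$$

We shall show that, for large odd $m$,

$$k_m\ge\kappa/(1+Cm^{-1/2})\ \text{ if }\rho>1,\qquad k_m\le\kappa\ \text{ if }\rho<1.\tag{3.10}$$

Letting $\rho\to1$ in (3.9) then gives the theorem, since $E|Z|=\sqrt{2/\pi}$ and $EZ^2=1$.

First we bound $u_\kappa$. By (3.9), $(\kappa\Omega)^\alpha$ has order $\log m$. So $u_\kappa(\Omega_1)/u_\kappa(\Omega)\to1$, and $\Lambda=(\kappa\Omega_1)^\alpha-\beta\to\infty$. For $x\ge1$ we have $x^\beta\le e^{\beta(x-1)}$ and $(x^\alpha-1)/\alpha\ge x-1$. Hence, for $k\ge\kappa$ and $\omega\ge\Omega_1$,

$$u_k(\omega)\le u_\kappa(\omega)\le\frac{\rho A+o(1)}{z\sqrt{2\pi}}\,\exp\{-\Lambda(\omega/\Omega_1-1)\}.\tag{3.11}$$

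*The lower bound.* Let $\rho>1$ and $k=\kappa$. Take $\xi=\pm1/(z\sqrt m)$ with equal probabilities, so $\phi(\omega)=\cos(\pi\omega/\Omega)$. Then

$$\tilde H''(0)=\sum_{j\ge0}(-1)^jI_j,$$

where $I_j$ is the integral of $|\phi|^mu_\kappa$ over the positive $\omega$ with $|\omega-j\Omega|\le\Omega/2$.

For $|x|\le\Omega/2$ we have $|\phi(j\Omega+x)|^m\le e^{-x^2/(2z^2)}$, and for fixed $x$ the left side tends to the right. Three facts follow:

- $I_0\to A$, by dominated convergence, since $\kappa\to0$.
- $\liminf I_1\ge\rho A$, by Fatou's lemma, since $u_\kappa(\Omega+x)/u_\kappa(\Omega)\to1$.
- $\sum_{j\ge2}I_j\to0$, by (3.11).

So $\tilde H''(0)<0$ for large $m$. The Berry–Esseen theorem gives $P(|X|<1+Cm^{-1/2})>\frac12$. Lemma 3.2, applied to $X/\kappa$, proves the first half of (3.10).

*The upper bound.* Let $\rho<1$. By Lemma 3.1b, it is enough to rule out a sequence of odd $m\to\infty$, with $f\in\mathcal F_m$, $k\ge\kappa$ and $t>0$ all depending on $m$, such that $\tilde H(t)\le0$. Suppose there is such a sequence. By (3.7), $k\to0$.

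By Lemma 3.6a, the interval $[0,1]$ contributes to (3.8) at least

$$c\int_0^1(1-\cos\omega t)\,d\omega\ge c\min(t^2,1).\tag{3.12}$$

Let

$$D=\int_0^\infty(\phi^m)_-\,u_k.$$

The part of $D$ from $[0,\omega_0]$ is at most $Cm^{-2}k^{-\beta-1}$. This tends to zero, because $\beta\le2$ and $k\sqrt m\to\infty$.

Put $y=\omega_0/\Omega_1$, so $y\ge1$ by Lemma 3.6c. If $y$ is finite, cut the rest of the axis into intervals of length $\omega_0$. By Lemma 3.6b and (3.11), for $\eta\ge0$,

$$\int_{(1+\eta)\omega_0}^\infty|\phi|^mu_k\le Cy\exp[-\Lambda\{(1+\eta)y-1\}].\tag{3.13}$$

Passing to a subsequence, we may suppose that either $y$ is bounded away from 1 (possibly infinite), or $y\to1$.

In the first case, (3.13) with $\eta=0$ shows that $D\to0$. The negative part of (3.8) comes from $\omega>1$, so it is at most $2D\min(t^2,1)$. With (3.12), this gives $\tilde H(t)>0$ for large $m$, a contradiction.

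In the second case, Lemma 3.6d applies. Use it with (3.11) on $[\omega_0,(1+\eta)\omega_0]$, use (3.13) beyond that interval, and then let $\eta\to0$. The result is

$$\limsup D\le\rho A.$$

Moreover, $\phi(\omega)^m\to e^{-\omega^2/(2z^2)}$ uniformly on compact sets. So for each fixed $b$, the negative part of (3.8) eventually comes from $\omega>b$, and is at most $2D/b^2$. It therefore tends to zero, and (3.12) forces $t\to0$.

Now apply Fatou's lemma to the positive part of (3.8), and use $1-\cos\omega t\le\omega^2t^2/2$ on the negative part. This gives

$$\liminf\,2t^{-2}\tilde H(t)\ge A-\rho A>0,$$

again a contradiction. The second half of (3.10) follows. □
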